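# Best Attainable Rates for Deconvolution of Multivariate Densities of Stationary Processes

Claude

*Autonomous unpublished manuscript*

We estimate at a point the $p$-variate density of a stationary process observed with i.i.d. noise of known law. The density is Hölder of order $s$ with bounded marginals, and the $\rho$-mixing coefficients are summable. Suppose that the noise has a moment of order $r\ge2$ and a zero-free characteristic function asymptotic to $Bt^{-\beta}$, $\beta\ge1$. We determine the supremum of the minimax rate exponent over all such noise laws. The classical rate is minimax for every one of them if and only if $r\ge p\beta/(2s+p)$. For characteristic functions with exponential decay of order $\beta$ and noise tails $O((\ln y)^{-\gamma})$, the best attainable rate is the classical rate for algebraic order $\beta\gamma$.

*Key words and phrases:* Deconvolution, minimax lower bounds, stationary processes, Hermite polynomials.

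## I. INTRODUCTION

Suppose that a stationary process $\{X_i\}$ is observed through

$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

The $\varepsilon_i$ are i.i.d. and independent of $\{X_i\}$. Their density $h$ is known, and its characteristic function $\phi$ has no zeros. The target is the value $f(\mathbf x)$ of the density of $(X_1,\dots,X_p)$ at a fixed point $\mathbf x$.

Masry [10, 11] studied kernel-type estimators in this model and proved their asymptotic normality. When $t^\beta\phi(t)$ has a nonzero limit, his variance formula leads to the mean-square rate

$$n^{-2s/(2s+(2\beta+1)p)} \tag{1.2}$$

for densities of smoothness $s$ (he takes $s=2$). When $\phi$ decays exponentially the rate is logarithmic. For $p=1$, other dependence conditions were treated by Comte, Dedecker, and Taupin [3] and Kulik [9].

Lower bounds go back to Carroll and Hall [2] and Fan [7]. Fan's theorems require more of the noise than [11] does: decay of the derivatives of $\phi$ in the algebraic case, and a polynomial tail condition in the exponential case. Conditions of these kinds persist in the multivariate bounds of Comte and Lacour [4] and Dedecker and Michel [5]; see also Belomestny and Goldenshluger [1, Remark 3].

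This paper determines how much the rates of [11] can be improved under its own assumptions on the noise. Section II treats algebraic decay. Theorem 2.1 gives a lower bound for every admissible noise law, and examples which come within an arbitrarily small power of $n$ of it. The answer depends jointly on the dimension, the smoothness, and the number of moments. Section III treats exponential decay under a logarithmic tail bound, where the two bounds agree up to a constant (Theorem 3.1).

In all the examples, $\phi/\phi_0$ is uniformly close to one and converges at infinity, where $\phi_0$ is prescribed (for instance gamma or Gaussian). Thus both the modulus and the phase of $\phi$ have their usual asymptotic form.

Fix $s>0$ and a constant $A$ which is sufficiently large in terms of $s$ and $p$. Let $\rho(j)$ be the maximal correlation between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge j)$. Let $\mathcal P$ consist of the stationary processes for which $\sum_{j\ge1}\rho(j)$, the Hölder norm of order $s$ of $f$, and all marginal densities of $f$ are bounded by $A$. The minimax risk is

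$$\mathcal R_n(h)=\inf_{\tilde f_n}\sup_{\mathcal P}E|\tilde f_n-f(\mathbf x)|^2 .$$

All risk bounds are for large $n$. Positive constants $C,c$ do not depend on $n$, on the frequency parameters $T,\Lambda$, or on the process.

Write $\hat F(t)=\int e^{ity}F(y)\,dy$ and call the support of $\hat F$ the spectrum of $F$. We fix four functions:

- $J$ is the standard Cauchy density.
- $Q$ is an even Schwartz density with $\hat Q>0$ on $(-1,1)$ and $\hat Q=0$ elsewhere.
- $K$ is an even Schwartz function with spectrum in $[-1,1]$, $0\le\hat K\le1$, and $\hat K=1$ on $[-\frac12,\frac12]$.
- $V(y)=K(y)-\frac12K(y/2)$, so that $V(0)>0$.

For these four functions only, $F_T(y)$ means $TF(Ty)$. The spectrum of $V_T$ lies in $I_T=\{T/4\le|t|\le T\}$, and $K_\Lambda=K+V_2+V_4+\dots+V_\Lambda$ when $\Lambda$ is a power of two.

Put $\|F\|_{1,q}=\sum_k\|F\|_{L_q[k,k+1)}$ and $\|F\|_{\infty,2}=\sup_k\|F\|_{L_2[k,k+1)}$. Splitting into unit cells gives

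$$\begin{gathered}\|F*G\|_{1,q}\le2\|F\|_{1,q}\|G\|_1,\qquad \|F*G\|_{1,\infty}\le2\|F\|_{1,2}\|G\|_{1,2},\\ \|F^2*G\|_\infty\le2\|F\|_{\infty,2}^2\|G\|_{1,\infty}.\end{gathered}\tag{1.3}$$

If $F$ has spectrum in $[-T,T]$, $T\ge1$, then $F=F*K_{2T}$. Hence

$$\|F\|_{1,\infty}\le C\min\{T\|F\|_1,\ T^{1/2}\|F\|_{1,2}\},\qquad \|F\|_\infty\le CT^{1/q}\|F\|_q. \tag{1.4}$$

With $\mathbf Y_j=(Y_{j+1},\dots,Y_{j+p})$ and a bounded kernel $U$, our estimators have the form

$$\tilde f_n=\frac1{n-p+1}\sum_{j=0}^{n-p}U(\mathbf x-\mathbf Y_j). \tag{1.5}$$

The next two propositions, and all the lemmas, are proved in the Appendix.

**PROPOSITION 1.1.** (a) *On $\mathcal P$, $\operatorname{var}[\tilde f_n]\le Cn^{-1}E[U^2(\mathbf x-\mathbf Y_0)]$.*

(b) *On $\mathcal P$, $|E\prod_iK_\Lambda(x_i-X_i)-f(\mathbf x)|\le C\Lambda^{-s}$.*

(c) *For $T,L\ge1$ and $N>0$,*

$$\|V_T*h\|_{1,2}\le C_NT^{1/2}\Big\{L^{1/2}\sup_{I_T}|\phi|+P[|\varepsilon_1|>L]+L^{-N}\Big\}.$$

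**PROPOSITION 1.2.** *Let $\delta_1,\dots,\delta_p$ be real integrable functions with integral zero and spectrum in $[-T,T]$, $T\ge1$. Assume that $\|\delta_i\|_\infty\le C_1$, $\delta_i(0)\ge1/C_1$, and*

$$\prod_i\max\{1,\|\delta_i\|_1\}\le C_1T^s,\qquad nT^{-2s}\prod_i\|\delta_i*h\|_{1,2}^2\le C_1. \tag{1.6}$$

*Then $\mathcal R_n(h)\ge cT^{-2s}$, where $c$ depends only on $C_1,h,s,p$.*

## II. BEST RATES FOR THE CLASS OF $\phi$ WITH ALGEBRAIC DECAY

Fix $\beta\ge1$ and $r\ge2$.

*Assumption 2.1.* (i) $\phi$ has no zeros.

(ii) $t^\beta\phi(t)\to B$ as $t\to\infty$, for some $B\ne0$.

(iii) $E|\varepsilon_1|^r<\infty$.

For $r=2$ these are the conditions on the noise in [11, Assumption 2.1], since $\phi$ has two bounded continuous derivatives exactly when the variance is finite. Put

$$\lambda=\frac{2\beta}{2r+1},\qquad \sigma=\frac{\beta-r}{2r},\qquad d_1=2\beta+1,\qquad d_0=d_1-\lambda .$$

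Let $\kappa=s/\sigma$ if $\sigma>0$, and $\kappa=\infty$ otherwise. Define

$$d_*=\max_{k=0,1,\dots,p}\big\{(p-k)\,d_0+\min(k,\kappa)\,d_1\big\}. \tag{2.1}$$

The first lemma supplies two perturbations of the signal density. The perturbation $\delta^1$ is harder to detect, but may require much more mass.

**LEMMA 2.1.** *Under Assumption 2.1, for large $T$ there are real functions $\delta^0,\delta^1$ with spectrum in $I_T$ such that $\|\delta^\nu\|_\infty\le C$, $\delta^\nu(0)\ge c$, and*

$$\|\delta^\nu*h\|_{1,2}^2\le CT^{-d_\nu}\quad(\nu=0,1),\qquad \|\delta^0\|_1\le C,\qquad \|\delta^1\|_1\le CT^\sigma .$$

*One can take $\delta^0=V_T/T$.*

The second lemma is the main construction. It gives a noise law for which the exponents $d_0$ and $\sigma$ are nearly sharp at the same time.

**LEMMA 2.2.** *Let $h_0$, with characteristic function $\phi_0$, satisfy Assumption 2.1 with $\beta>r$. Let $\eta,\theta\in(0,1)$. There is a density $h$ satisfying Assumption 2.1 and*

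$$\sup_t|\phi(t)/\phi_0(t)-1|\le\eta, \tag{2.2}$$

*and there are bounded real functions $U_T$, $T=2,4,8,\dots$, such that*

$$\|U_T\|_{\infty,2}^2\le CT^{d_0+4\theta},\qquad \|U_T*h-V_T\|_\infty\le CT^{-\sigma+2\theta}. \tag{2.3}$$

**THEOREM 2.1.** (a) *Every $h$ satisfying Assumption 2.1 has*

$$c\,n^{-2s/(2s+d_*)}\le\mathcal R_n(h)\le C\,n^{-2s/(2s+pd_1)} .$$

(b) *Let $h_0$ satisfy Assumption 2.1 and let $\eta\in(0,1)$. There is an $h$ satisfying Assumption 2.1 and (2.2) for which*

$$\mathcal R_n(h)\le C\,n^{\eta-2s/(2s+d_*)} .$$

The upper bound in (a) is the classical rate (1.2). Since $d_0<d_1$, we have $d_*=pd_1$ exactly when $\kappa\ge p$. This gives the following threshold.

**COROLLARY 2.1.** *The rate (1.2) is minimax for every noise law satisfying Assumption 2.1 if and only if*

$$r\ge\frac{p\beta}{2s+p}.$$

*Otherwise, for some such laws the minimax risk is smaller by a power of $n$.*

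*Remark 2.1.* In the setting $s=r=2$ of [11], improvement is possible exactly when $\beta>2+8/p$. For $\beta=6$, no admissible noise permits a faster rate when $p=1$ or $p=2$. When $p=3$, the classical value $pd_1=39$ drops to $d_*=36.6$.

*Remark 2.2.* For $p=1$ and $\beta>r$, the best exponent has three regimes:

$$\frac{2s}{2s+d_*}=\begin{cases}2s/(2s+d_0),& s\le\sigma d_0/d_1,\\ (\beta-r)/[(2r+1)\beta],&\sigma d_0/d_1\le s\le\sigma,\\ 2s/(2s+2\beta+1),& s\ge\sigma .\end{cases}$$

In the middle regime, additional smoothness of $f$ does not change it.

*Remark 2.3.* The examples add narrow peaks to $h_0$. As in the partial contamination model of Hesse [8], a small fraction of the observations then carries precise information. Here those observations are displaced by unobserved shifts, and they can be masked by the tails of $X_i$, on which nothing is assumed. The laws are extremal examples rather than practical models. They depend on $\eta$, and we do not claim that the lower bound in (a) is attained up to a constant when $\kappa<p$.

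*Proof of Theorem 2.1.* (a) Let $T=n^{1/(2s+d_*)}$ and let $k$ attain the maximum in (2.1). In $p-k$ coordinates use $\delta^0$ at frequency $T$. In the other $k$, if any, use $\delta^1$ at frequency $T^{\min(1,\kappa/k)}$. By Lemma 2.1, the first product in (1.6) is at most $CT^s$, and $\prod_i\|\delta_i*h\|_{1,2}^2\le CT^{-d_*}$. Proposition 1.2 gives the lower bound.

For the upper bound take $U(\mathbf u)=\prod_iW(u_i)$ with $\hat W=\hat K_\Lambda/\phi$. The density of $\mathbf Y_0$ is at most $A$, so

$$E[U^2(\mathbf x-\mathbf Y_0)]\le A\|W\|_2^{2p}\le C\Lambda^{pd_1}.$$

Apply Proposition 1.1 with $\Lambda=n^{1/(2s+pd_1)}$.

(b) If $\kappa\ge p$, take $h=h_0$. Otherwise $\beta>r$, and we take $h$ from Lemma 2.2 with $\theta<\min\{\sigma/2,\eta/(5p)\}$.

By (1.4) and Lemma 2.1, $\|V_T*h\|_{1,\infty}\le CT^{(3-d_0)/2}$. Moreover $d_0=1+4r\beta/(2r+1)>3$. Summing over dyadic $T$ shows that

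$$\|h\|_{1,\infty}<\infty. \tag{2.4}$$

For the rest of this proof, read $V_1$ as $K$ and put $U_1=0$. Let $\hat W_T=\hat V_T/\phi$ and define

$$U_T^0=U_T,\qquad U_T^1=W_T-U_T,\qquad \Delta_T^\nu=U_T^\nu*h .$$

Then $V_T=\Delta_T^0+\Delta_T^1$. Since $\|W_T\|_2^2\le CT^{d_1}$, (2.3) gives

$$\|U_T^\nu\|_{\infty,2}^2\le CT^{d_\nu+4\theta},\qquad |\Delta_T^1|\le CT^{-\sigma+2\theta},\qquad |\Delta_T^0|\le|V_T|+C. \tag{2.5}$$

Let $\Lambda$ be a power of two. Then $\prod_iK_\Lambda(u_i)$ is the sum of the $O((\ln\Lambda)^p)$ products $\prod_i\Delta_{T_i}^{\nu_i}(u_i)$, where $T_i\in\{1,2,4,\dots,\Lambda\}$ and $\nu_i\in\{0,1\}$. In the manner of Smolyak's sparse tensor formulas [14], we retain only the indices with

$$\prod_{i:\,\nu_i=1}T_i\le\Lambda^\kappa .$$

Let $U(\mathbf u)$ be the sum of $\prod_iU_{T_i}^{\nu_i}(u_i)$ over the retained indices.

For a discarded index, (2.5) and the bound on the marginals of $f$ give

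$$E\prod_i|\Delta_{T_i}^{\nu_i}(x_i-X_i)|\le C\prod_{i:\,\nu_i=1}T_i^{-\sigma+2\theta}\le C\Lambda^{-s+2p\theta}.$$

For a retained index with $k$ of the $\nu_i$ equal to one, condition on the signal and use (1.3), (2.4), and (2.5):

$$E\prod_i[U_{T_i}^{\nu_i}(x_i-Y_i)]^2\le C\Lambda^{(p-k)d_0+\min(k,\kappa)d_1+4p\theta}\le C\Lambda^{d_*+4p\theta}.$$

By Proposition 1.1 and Minkowski's inequality, the risk of (1.5) is at most

$$C(\ln\Lambda)^{2p}\Lambda^{4p\theta}\big(\Lambda^{-2s}+\Lambda^{d_*}/n\big).$$

Choose $\Lambda\asymp n^{1/(2s+d_*)}$. ∎

## III. BEST RATES FOR THE CLASS OF $\phi$ WITH EXPONENTIAL DECAY

Fix $a,\beta,\gamma>0$ and a real $\beta_0$.

*Assumption 3.1.* (i) $\phi$ has no zeros.

(ii) $|\phi(t)|\asymp|t|^{\beta_0}e^{-a|t|^\beta}$ as $|t|\to\infty$.

(iii) $P[|\varepsilon_1|>y]=O((\ln y)^{-\gamma})$ as $y\to\infty$.

**LEMMA 3.1.** *Let $h_0$ satisfy Assumption 3.1 and have an absolute moment of some positive order. Let $\eta\in(0,1)$. There is a density $h$ satisfying Assumption 3.1 and (2.2), with $\phi/\phi_0$ tending to a positive limit at infinity, which has the following property. For $T=4,8,\dots$ there are a bounded real function $U_T$ and a probability density $\pi_T$ such that*

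$$\|U_T*h-V_T\|_\infty\le Ce^{-8asT^\beta},\qquad U_T^2*h\le CT^{1+2\beta\gamma}(1+\pi_T). \tag{3.1}$$

**THEOREM 3.1.** (a) *Every $h$ satisfying Assumption 3.1 has*

$$\mathcal R_n(h)\ge c\,n^{-2s/(2s+(2\beta\gamma+1)p)} .$$

(b) *The density $h$ of Lemma 3.1 has*

$$\mathcal R_n(h)\le C\,n^{-2s/(2s+(2\beta\gamma+1)p)} .$$

*Remark 3.1.* If $h_0$ is Gaussian, the example satisfies every condition on the noise in [11, Section III], including the condition that $\phi$ be asymptotically real or imaginary. For small $\gamma$ its rate exponent is nevertheless close to the noise-free value $2s/(2s+p)$. There is no conflict with [7], whose tail condition excludes the example. If the noise has any positive moment, the proof of (a) with $T=(C\ln n)^{1/\beta}$ gives the familiar bound $c(\ln n)^{-2s/\beta}$.

*Proof of Theorem 3.1.* (a) Take all $\delta_i=V_T/T$. Proposition 1.1(c), with $L=e^{cT^\beta}$ and $c$ small, gives $\|\delta_i*h\|_{1,2}^2\le CT^{-1-2\beta\gamma}$. Apply Proposition 1.2 with $T^{2s+(2\beta\gamma+1)p}=n$.

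(b) We have $|\phi(t)|\ge ce^{-2a|t|^\beta}$ for all $t$. Let $\Lambda$ be a large power of two, and let $T_*$ be the largest power of two with $e^{2aT_*^\beta}\le\Lambda^{1/4}$. Define $W$ by $\hat W=\hat K_{T_*}/\phi$. Then $\|W\|_\infty\le CT_*\Lambda^{1/4}\le C\Lambda^{1/2}$. With the sum taken over powers of two, put

$$\bar U=W+\sum_{T_*<T\le\Lambda}U_T,\qquad U(\mathbf u)=\prod_i\bar U(u_i).$$

By (3.1) and the choice of $T_*$, $\|\bar U*h-K_\Lambda\|_\infty\le C\Lambda^{-s}$. Since the marginals of $f$ are bounded, the bias is $O(\Lambda^{-s})$.

Now expand the product defining $U$. Minkowski's inequality, (3.1), and the bound on the marginals give

$$\{E[U^2(\mathbf x-\mathbf Y_0)]\}^{1/2}\le C\Big(\Lambda^{1/2}+\sum_{T\le\Lambda}T^{1/2+\beta\gamma}\Big)^p\le C\Lambda^{(1/2+\beta\gamma)p}.$$

Apply Proposition 1.1 with $\Lambda^{2s+(2\beta\gamma+1)p}\asymp n$. ∎

## APPENDIX

*Proof of Proposition 1.1.* (a) Let $Z_j=U(\mathbf x-\mathbf Y_j)$. For $j\ge p$, the variables $Z_0$ and $Z_j$ are independent given the signal. Their covariance is therefore that of their conditional means, and its modulus is at most $\rho(j-p+1)EZ_0^2$. For $j<p$ it is at most $EZ_0^2$. Sum over $j$.

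(b) Use Taylor's formula, noting that all moments of $K$ of positive order vanish.

(c) We split the line as Fan [7] does. By the Cauchy–Schwarz inequality and Plancherel's theorem, the cells meeting $[-2L,2L]$ contribute at most $C(LT)^{1/2}\sup_{I_T}|\phi|$. On the other cells,

$$|V_T*h|\le|V_T|*(h1_{\{|y|>L\}})+(|V_T|1_{\{|y|>L\}})*h .$$

Apply (1.3), with $\|V_T\|_{1,2}\le CT^{1/2}$ and $\|V_T1_{\{|y|>L\}}\|_{1,2}\le C_NT^{1/2}L^{-N}$. ∎

*Proof of Proposition 1.2.* Since $\delta_i=\delta_i*K_{2T}$, the function $\bar\delta_i=C|\delta_i|*J_T$ dominates $|\delta_i|$ for a suitable $C$. Its integral is $C\|\delta_i\|_1$, and the $l$th derivatives of $\delta_i$ and $\bar\delta_i$ are $O(T^l)$.

Put $e_{ik}=\|\delta_i*h\|_{L_2[k,k+1)}$ and $e_i=\sum_ke_{ik}$, and let $q_i=\sum_k(e_{ik}/e_i)J(\cdot-k)$. As $J*h$ is positive and continuous, $q_i*h\ge ce_{ik}/e_i$ on $[k,k+1)$. Hence

$$\int\frac{(\delta_i*h)^2}{q_i*h}\le C\|\delta_i*h\|_{1,2}^2. \tag{A.1}$$

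Define two densities on $R^p$ by

$$F_\nu(\mathbf x+\mathbf u)=(1-v)\prod_iq_i(u_i)+c_0T^{-s}\Big\{\prod_i\bar\delta_i(u_i)+\nu\prod_i\delta_i(u_i)\Big\},\qquad\nu=0,1,$$

where $v=c_0T^{-s}\prod_i\|\bar\delta_i\|_1$. Their proper marginals coincide. By (1.6), a small enough $c_0$ ensures the following, with $C'$ depending only on $s$ and $p$:

- $v\le\frac12$, and $F_\nu$ has Hölder norm at most $C'$.
- Every marginal of $F_\nu$ is bounded by $C'$ and has Hölder norm at most $C'T^s$.

We next embed $F_\nu$ in a stationary process. Let $\xi_j$ be i.i.d. fair coins. Call $\{j+1,\dots,j+p\}$ a block if $\xi_j=1$ and $\xi_{j+1}=\dots=\xi_{j+p}=0$. Any two blocks are separated by a free index, that is, one belonging to no block. Given the coins, fill the blocks with vectors of density $F_\nu$ and the free indices with variables of density $J_{T^{-2s}}$, all independently. The process is stationary, and $\rho(j)=0$ for $j\ge2p$.

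The window $\{1,\dots,p\}$ is a block with probability $2^{-p-1}$. Otherwise its conditional density is a product of at most two proper marginals of $F_\nu$ and at least one factor $J_{T^{-2s}}$. The last factor has Hölder norm $O(T^{-2s})$, so the product has bounded Hölder norm. Both processes therefore belong to $\mathcal P$. Their values of $f(\mathbf x)$ differ by $2^{-p-1}c_0T^{-s}\prod_i\delta_i(0)\ge cT^{-s}$.

Revealing the coins can only increase the Kullback–Leibler divergence between the two laws of $(Y_1,\dots,Y_n)$. Given the coins, only the complete blocks contribute, and there are at most $n$ of them. Each contributes at most its $\chi^2$ divergence, which by (A.1) is at most $CT^{-2s}\prod_i\|\delta_i*h\|_{1,2}^2$. By (1.6), the total divergence is at most a constant $C_2$.

Every test between the two laws then has an error probability of at least $e^{-C_2}/4$ under one of them [15, Theorem 2.2]. The risk bound follows. ∎

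*Proof of Lemma 2.1.* For $\delta^0=V_T/T$, use Proposition 1.1(c) with $L=T^\lambda$ and $N=r$. Note that $\beta-\lambda/2=r\lambda$ and $d_0=1+2r\lambda$.

Let $\phi_*(t)=Bt^{-\beta}$ for $t>0$, and $\phi_*(-t)=\overline{\phi_*(t)}$. Define

$$\hat\delta^1=T^{-1}\hat V_T\,\phi_*/\phi .$$

Since $\phi_*/\phi\to1$ uniformly on $I_T$, we have $\|\delta^1\|_\infty\le C$ and $\delta^1(0)\to V(0)$. Also $(\delta^1*h)(y)=T^{-\beta}\psi(Ty)$ for a fixed Schwartz function $\psi$. Thus $\|\delta^1*h\|_{1,2}^2\le CT^{-d_1}$.

It remains to bound $\|\delta^1\|_1$. This is a quantitative version of Wiener's lemma; see Nikolski [12] for that subject. Put $R=T^{\beta/r}$, $h_1=h1_{[-R,R]}$, and $h_2=h-h_1$. By Assumption 2.1(iii), $\|h_2\|_1=o(T^{-\beta})$. Therefore $|\hat h_1|\ge cT^{-\beta}$ on $I_T$, and $|\hat h_1(t)|\le CT^{-\beta}$ for $|t|\ge T/8$. Since $\hat h_1=\hat h_1*K_{2R}$ and $|\hat h_1|\le1$, on $I_T$ we have

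$$|\hat h_1'|\le CRT^{-\beta}+\int_{|u|>T/8}|K_{2R}'(u)|\,du\le CRT^{-\beta}.$$

For $l\ge0$ let $\hat G_l=T^{-1}\hat V_T\phi_*/\hat h_1^{\,l+1}$. With constants independent of $l$,

$$|\hat G_l|+R^{-1}|\hat G_l'|\le C(l+1)T^{-1}(C_3T^\beta)^l1_{I_T}.$$

The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|G_l\|_1\le C\big(R^{1/2}\|\hat G_l\|_2+R^{-1/2}\|\hat G_l'\|_2\big)\le C(l+1)(C_3T^\beta)^l(R/T)^{1/2}.$$

Finally, $\delta^1=\sum_{l\ge0}(-1)^lG_l*h_2^{*l}$, and $C_3T^\beta\|h_2\|_1\le\frac12$ for large $T$. Hence $\|\delta^1\|_1\le C(R/T)^{1/2}=CT^\sigma$. ∎

Lemma 2.2 rests on two facts about the monic Hermite polynomials $H_l$, which are orthogonal for a standard normal variable $Z$.

**LEMMA A.1.** *For every $m\ge1$ there are real polynomials $\alpha_1,\dots,\alpha_{2m},P_0,P_1$ in two variables such that*

$$(z_0+z_1+z_2)\sum_{l=1}^{2m}\alpha_l(z_0,z_2)H_l(z_1)=1+\sum_{i=0}^1P_i(z_0,z_1)H_{m+i}(z_2). \tag{A.2}$$

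*Proof.* Put $v=z_0+z_1$, $u_{-1}=0$, and $u_0=\sum_{i=0}^mc_iH_i(z_1)$. Define $u_1,\dots,u_m$ by

$$u_{l-1}+vu_l+(l+1)u_{l+1}=1_{\{l=0\}},\qquad0\le l<m .$$

The relation $zH_l=H_{l+1}+lH_{l-1}$ gives

$$(v+z_2)\sum_{l=0}^mu_lH_l(z_2)=1+(u_{m-1}+vu_m)H_m(z_2)+u_mH_{m+1}(z_2).$$

By induction, $u_l=a_l(v)+b_l(v)u_0$, where $a_l,b_l$ are polynomials of degree at most $l$ and the coefficient of $v^l$ in $b_l$ is $(-1)^l/l!$. Thus $E[b_l(z_0+Z)H_i(Z)]$ is zero for $i>l$ and $(-1)^l$ for $i=l$.

The conditions $E[u_l(z_0,Z)]=0$, $0\le l\le m$, therefore form a triangular system in the $c_i$ with diagonal entries $\pm1$. Its solution is polynomial in $z_0$. With this choice each $u_l$ is a combination of $H_1(z_1),\dots,H_{2m}(z_1)$, which proves (A.2). ∎

For a random quantity $\Xi$ and a number $b$, both depending on $T$, write $\Xi\prec b$ if

$$(E|\Xi|^q)^{1/q}\le C_{q,\tau}T^\tau b\qquad\text{for all }q\ge1,\ \tau>0 .$$

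We use Rosenthal's inequality [13]: for independent centered $Z_i$ and $q\ge2$,

$$E\Big|\sum Z_i\Big|^q\le C_q\Big\{\sum E|Z_i|^q+\Big(\sum E|Z_i|^2\Big)^{q/2}\Big\}.$$

**LEMMA A.2.** *Let the integer $L\ge1$ and the number $R\ge1$ be bounded by a fixed power of $T\ge2$. Let $\zeta_1,\dots,\zeta_L$ be i.i.d. with density $Q_{1/R}$, and put*

$$z(t)=(2/L)^{1/2}\sum_{i=1}^L\cos(t\zeta_i).$$

(a) *We have $\sup_{1\le|t|\le2T}|z(t)|\prec1$.*

(b) *Fix $l\ge1$. Let $F\in L_2$ be nonrandom, possibly complex, with spectrum in $\{1\le|t|\le T\}$, and let $\hat G=\hat F\,H_l(z)$. Then, uniformly in $F$,*

$$\|G\|_\infty\prec L^{-\max(1/2,\,l/4)}\|F\|_\infty+R^{-1/2}\|F\|_2 .$$

*Proof.* Fix a nonzero integer $k$. For a set $\mathcal I\subset\{1,\dots,L\}$ let $S(t)=\sum_{j\in\mathcal I}e^{ikt\zeta_j}$. The summands are centered when $|t|\ge1$, so $E|S(t)|^q\le C_qL^{q/2}$ there. Also $E|S'(t)|^q\le C_q(LR)^q$. On $\{1\le|t|\le2T\}$,

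$$E\sup|S|^q\le E\int\big(|S|^q+q|S|^{q-1}|S'|\big)\le C_qTRL^{(q+1)/2}.$$

Taking $q$ large gives

$$\sup_{1\le|t|\le2T}|S(t)|\prec L^{1/2}, \tag{A.3}$$

and (a) follows.

The function with transform $\hat FS$ is $F_1(y)=\sum_{j\in\mathcal I}F(y-k\zeta_j)$, a sum of independent centered terms. Put

$$M=\|F\|_\infty+(L/R)^{1/2}\|F\|_2,\qquad v(y)=L\,E|F(y-k\zeta_1)|^2 .$$

Then $v\le CM^2$ and $\int v\le RM^2$. Rosenthal's inequality gives $E|F_1(y)|^q\le C_qM^{q-2}v(y)$, so that $E\|F_1\|_q^q\le C_qRM^q$. By (1.4), $\|F_1\|_\infty\prec M$. By (A.3), $\|F_1\|_2\prec L^{1/2}\|F\|_2$.

Now let $S_1,\dots,S_j$ be such sums over disjoint index sets, with integers $k_1,\dots,k_j$. They are independent. Applying the last two bounds successively shows that the function $F_j$ with transform $\hat FS_1\cdots S_j$ satisfies

$$\|F_j\|_\infty\prec\|F\|_\infty+(L^j/R)^{1/2}\|F\|_2. \tag{A.4}$$

The same bound holds with $S_1\cdots S_j$ replaced by

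$$\Sigma_{\mathbf k}(t)=\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\exp\{it(k_1\zeta_{i_1}+\dots+k_j\zeta_{i_j})\}.$$

Indeed, $\Sigma_{\mathbf k}$ is $j^j$ times the average of $S_1\cdots S_j$ over all assignments of the $L$ indices to $j$ classes, and Minkowski's inequality applies. This is a standard decoupling device; see [6] for the general theory.

To pass to $H_l$, expand

$$\exp(\sqrt2\,u\cos\omega-u^2/2)=\sum_kg_k(u)e^{ik\omega}.$$

The $g_k$ are entire, $g_k$ vanishes to order $|k|$ at zero, and $g_0(u)=1+O(u^4)$. Multiply these expansions for $\omega=t\zeta_1,\dots,t\zeta_L$, with $u=x/\sqrt L$. The product is $e^{xz-x^2/2}=\sum_lH_l(z)x^l/l!$. Hence $H_l(z)=\sum_{\mathbf k}b_{\mathbf k}\Sigma_{\mathbf k}$. Here $\mathbf k$ runs over tuples of $j\le L$ nonzero integers with $\sum|k_i|\le l$, the empty tuple has $\Sigma_{\mathbf k}=1$, and $b_{\mathbf k}$ is $l!/j!$ times the coefficient of $x^l$ in

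$$g_0(x/\sqrt L)^{L-j}\prod_{i=1}^jg_{k_i}(x/\sqrt L).$$

Cauchy's estimate on the circles $|x|=1$ and $|x|=L^{1/4}$ gives $|b_{\mathbf k}|\le C\min\{L^{-j/2},L^{-l/4}\}$. Together with (A.4), this proves (b) for $l\ge2$. The case $l=1$ follows directly from (A.4) with $j=1$. ∎

*Proof of Lemma 2.2.* Choose an integer $m\ge2(1+\sigma)/(r\theta)$. Let $D$ bound the total degrees of the polynomials $\alpha_l,P_i$ in Lemma A.1, and put $\vartheta=\theta/(D+1)$.

*The noise.* For each $T=4,8,\dots$ take

$$(L_1,R_1)=(\lceil T^\lambda\rceil,\ T^\lambda),\qquad(L_2,R_2)=(\lceil T^{2r\theta}\rceil,\ T^{\beta/r-\theta}).$$

Both pairs satisfy $L^{1/2}R^r\le2T^\beta$. The first will control the variance and the second the bias. Form $z_{T,1},z_{T,2}$ as in Lemma A.2, with all samples independent. Then $z_{T,i}$ is the transform of a positive symmetric measure $\mu_{T,i}$ of mass $(2L_i)^{1/2}$. For a nonrandom $T_0\ge4$ define

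$$h_1=\sum_{T\ge T_0}T^{-\beta-\vartheta}(\mu_{T,1}+\mu_{T,2})*Q_{2T},\qquad h=(1-w)h_0+h_1,$$

where $w=\int h_1$. The number $w$ is nonrandom and $O(T_0^{-\vartheta})$. The $T$th term of $h_1$ has expected $r$th absolute moment $O(T^{-\vartheta})$. So $h$ has a finite $r$th moment almost surely.

By Lemma A.2(a), the variable

$$\Gamma=\sup_{T,i}\ T^{-\vartheta/2}\sup_{1\le|t|\le2T}|z_{T,i}(t)|$$

has moments of all orders. Only terms with $2T>|t|$ contribute to $\hat h_1(t)$. Therefore

$$|\hat h_1(t)|\le C\Gamma|t|^{-\beta}\max(T_0,|t|)^{-\vartheta/2},\qquad|t|\ge1, \tag{A.5}$$

with $C$ independent of $T_0$. Also $|\hat h_1|\le w$ and $|\phi_0(t)|\ge c(1+|t|)^{-\beta}$.

Fix $\Gamma_0$ with $P[\Gamma\le\Gamma_0]>0$, and then take $T_0$ large. Almost surely on $\{\Gamma\le\Gamma_0\}$, $h$ is a density satisfying (2.2) and Assumption 2.1, and $\phi/\phi_0\to1-w$.

*The kernels.* Put $U_T=0$ for $T<T_0$. For $T\ge T_0$ write $z_i=z_{T,i}$, and define $z_0$ on $I_T$ by

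$$\phi(t)=T^{-\beta-\vartheta}\hat Q(t/2T)\{z_0(t)+z_1(t)+z_2(t)\}.$$

The function $z_0$ involves only the samples at other levels, so $z_0,z_1,z_2$ are independent. On $I_T$ we have $\hat Q(t/2T)\ge c$, and (A.5) gives $\sup_{I_T}|z_0|\prec T^\vartheta$. Set

$$\hat U_T=\frac{T^{\beta+\vartheta}\hat V_T}{\hat Q(t/2T)}\sum_{l=1}^{2m}\alpha_l(z_0,z_2)H_l(z_1).$$

This transform is bounded, compactly supported, and Hermitian. Hence $U_T$ is bounded and real.

For an integer $\omega$, let $U_{T,\omega}$ have transform $\hat U_T1_{[\omega,\omega+1)}$. The multiplier of $H_l(z_1)$ in this transform is independent of $z_1$. It is supported on a unit interval, and its supremum is $\prec T^{\beta+\theta}$. Lemma A.2(b), applied conditionally on $z_0,z_2$, gives

$$\|U_{T,\omega}\|_\infty\prec T^{\beta+\theta-\lambda/2}.$$

For each $k$, the spectra of the functions $K(\cdot-k)U_{T,\omega}$ have bounded overlap. Also $K\ge c$ on $[0,1]$. Plancherel's theorem now gives

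$$\|U_T\|_{\infty,2}^2\le C\sum_\omega\|U_{T,\omega}\|_\infty^2\prec T^{1+2\beta+2\theta-\lambda}=T^{d_0+2\theta}. \tag{A.6}$$

By (A.2), the transform of $U_T*h-V_T$ is $\hat V_T\sum_iP_i(z_0,z_1)H_{m+i}(z_2)$. If $\hat F=\hat V_TP_i(z_0,z_1)$, then $\|F\|_\infty\prec T^{1+\theta}$ and $\|F\|_2\prec T^{1/2+\theta}$. Lemma A.2(b), applied conditionally on $z_0,z_1$, gives

$$\|U_T*h-V_T\|_\infty\prec T^{1+\theta}L_2^{-m/4}+T^{1/2+\theta}R_2^{-1/2}\le2T^{-\sigma+3\theta/2}. \tag{A.7}$$

By Markov's inequality and the Borel–Cantelli lemma, (A.6) and (A.7) imply that (2.3) holds almost surely, with a finite random constant. Fix a realization in $\{\Gamma\le\Gamma_0\}$ with all these properties. ∎

*Proof of Lemma 3.1.* Proposition 1.1(c), with $L=e^{cT^\beta}$ and $c$ small, gives $\|V_T*h_0\|_{1,2}\le Ce^{-c'T^\beta}$. By (1.4), $\|h_0\|_{1,\infty}<\infty$. If $F$ has spectrum in $I_T$, then $F=F*(V_{T/2}+V_T+V_{2T})$. Hence

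$$\|F*h_0\|_1\le Ce^{-c_1T^\beta}\|F\|_1, \tag{A.8}$$

where $c_1>0$ depends only on $h_0$. Choose an integer $m$ with $c_1m/2>8as$, and a number $b\ge6a$ with $b4^{-\beta}>8as$. Put $M=2m+4$.

*The noise.* For every large integer $L$ there are $\zeta_1,\dots,\zeta_L\in[0,L^M]$ such that

$$\Big|\sum_ik_i\zeta_i\Big|\ge L\quad\text{for all integer vectors with }0<\sum_i|k_i|\le2m+2, \tag{A.9}$$

$$\Big|L^{-1}\sum_i\cos(t\zeta_i)\Big|\le L^{-1/3}\quad\text{for }1\le|t|\le L. \tag{A.10}$$

To see this, take the points independent and uniform. Then (A.9) fails with probability at most $2(2L+1)^{2m+2}L^{1-M}\to0$. The average in (A.10) has mean of modulus at most $L^{-M}$ and Lipschitz constant at most $L^M$. Hoeffding's inequality on a grid of mesh $L^{-M-1}$ shows that (A.10) fails with probability $O(L^{M+2}e^{-cL^{1/3}})$.

Take $L_1$ large and $L_{j+1}=L_j^{M+1}$. Define $T_j$ by $L_j=e^{bT_j^\beta}$, and put $w_j=T_j^{-\beta\gamma}$. The $T_j$ grow geometrically and satisfy $1\le T_j\le L_j$. Let $\mu_j$ be uniform on the $2L_j$ points $\pm\zeta_i$ obtained for $L=L_j$. Set

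$$h=w_0h_0+\sum_{j\ge1}w_j\,\mu_j*Q_{T_j},\qquad w_0=1-\sum_{j\ge1}w_j .$$

Since $|\phi_0(t)|\ge ce^{-2a|t|^\beta}$, (A.10) gives

$$|\phi(t)/\phi_0(t)-w_0|\le C\sum_{j:\,T_j>|t|}w_j$$

for $|t|\ge1$, and the same bound is immediate for $|t|<1$. Thus $\phi/\phi_0\to w_0$, and (2.2) holds when $L_1$ is large.

Suppose that $2L_{j-1}^M\le y<2L_j^M$. The terms of $h$ with index below $j$, including $w_0h_0$, put mass $O(y^{-c})$ outside $[-y,y]$. The others have total mass $O(w_j)=O((\ln y)^{-\gamma})$. Hence $h$ satisfies Assumption 3.1.

*The kernels.* Given $T$, let $j$ be the least index with $T_j\ge2T$, so that $w_j^{-1}\le CT^{\beta\gamma}$. Use the points $\zeta_i$ of level $j$. For $0\le l\le m$, let $S_l$ put a unit mass at each point $\sum_ik_i\zeta_i$, where $\mathbf k\in\{-1,0,1\}^{L_j}$ has exactly $l$ nonzero entries.

For $l\ge1$, each atom of $S_{l-1}$ arises in $\mu_j*S_l$ in $2(L_j-l+1)$ ways. Any other atom arises in at most $l+1$ ways. Therefore

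$$\mu_j*S_l=S_{l-1}+E_l,$$

where the atoms of $E_l$ have modulus at most $m/L_j$.

By (A.9), the atoms of $S_l$ are at least one apart, and so are those of $E_l$. For $i\ne j$, the growth of the $L_i$ ensures that the atoms of $\mu_i*S_l$ are also at least one apart, each with mass $1/(2L_i)$. If a measure $\nu$ has atoms so separated, of modulus at most $u$, then

$$\|\nu*F\|_\infty\le u\|F\|_{1,\infty}. \tag{A.11}$$

By dilating a fixed Schwartz function, choose a real $G$ with $\|G\|_1\le C$ and $\hat G(t)=1/\hat Q(t/T_j)$ for $|t|\le T_j/2$. Define

$$F_0=V_T,\qquad F_l=-\frac{w_0}{w_j}\,h_0*G*F_{l-1},\qquad U_T=\frac1{w_j}\sum_{l=1}^mS_l*G*F_{l-1}.$$

By (A.8), $\|F_l\|_1\le Ce^{-c_1lT^\beta/2}$ for $l\le m$. In $U_T*h$ the contributions of $h_0$ and of level $j$ telescope, leaving

$$U_T*h-V_T=-S_m*F_m+\sum_{l=1}^mE_l*F_{l-1}+\sum_{i\ge1,\ i\ne j}w_i\,\mu_i*Q_{T_i}*U_T .$$

Only levels with $T_i>T/4$ contribute to the last sum. By (A.11) and (1.4), the right side is bounded by

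$$CTe^{-c_1mT^\beta/2}+CT^{1+\beta\gamma}e^{-b(T/4)^\beta}\le Ce^{-8asT^\beta}.$$

This is the first bound in (3.1).

The same inequalities show that the terms of $U_T$ with $l\ge2$ are uniformly bounded. The functions $u\mapsto\hat V(u)/\hat Q(uT/T_j)$ are supported in $[-1,1]$ and have uniformly bounded derivatives up to order two. Hence $|G*V_T|\le CJ_T$. Since $S_1*J_T\le CT$ by (A.11),

$$U_T^2\le C+Cw_j^{-2}T\,(S_1*J_T).$$

Finally, (A.11), $\|h_0\|_{1,\infty}<\infty$, and $T_i\le L_i$ give $S_1*h\le Q_{T_j}+C$. The second bound in (3.1) follows with $\pi_T=J_T*Q_{T_j}$. ∎
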